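# The Error of Joint Range Aggregation across Multiple Services under One-Round Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several services collect data about the same users under local differential privacy (LDP), an analyst can join their reports and estimate aggregates under range predicates. Xu, Ding, Wang and Zhou (PVLDB 2020) gave upper bounds for this task. We determine its minimax mean squared error for one-round mechanisms with pure user-level LDP.

Suppose that each of $K$ services collects $d$ ordinal attributes of cardinality $m\ge4$, and that a COUNT or SUM query constrains at most $q$ attributes per service. Our upper and lower bounds agree within a factor $2^{O(Kq)}$. They hold for any number of users, any public cap on the tuples per user, and every budget $0<\epsilon\le Kd\lfloor\log_4m\rfloor$.

We also show that one correlated secret bit per service is as useful, within the same factor, as perturbing all of a user's data together. For $\epsilon\le1$, these bits replace the factor $(K/\epsilon)^{2K}$ in the error by $\epsilon^{-2}$. The lower bounds rest on a level-$k$ inequality for products of hierarchies.

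## 1. INTRODUCTION

One person's records are often spread over several services, and useful statistics depend on more than one of them. Under local differential privacy, the client of each service perturbs its records before sending them. The reports share a user id, so the privacy guarantee must cover all of them together. Xu et al. [21] formalized this requirement as *user-level LDP* (uLDP) and studied aggregation over the joined reports.

**Example 1.1** (Ride sharing)**.** An account service holds one tuple per rider, and a trip service holds up to $\tau$. After collection, an analyst asks:

```
SELECT SUM(Fare) FROM Account JOIN Trip ON UID
WHERE Age ∈ [25, 34] AND Distance ∈ [5, 20].
```

Let $n$ be the number of users and $h=\lfloor\log_4m\rfloor$. The main error bounds of [21] are

$$O\big(n\,h^{K(d+q)}(K/\epsilon)^{2K}\big)\qquad\text{and}\qquad O\big(n\,d\,\tau^2h^{2(d+q)}/\epsilon^4\big).\tag{1}$$

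The first is for COUNT over one-to-one joins (their Lemma 5). The second is for SUM of values in $[0,1]$ over a one-to-many join of two services (their Lemma 8, with the best truncation number).

**Challenge I (the full trade-off).** For small budgets, much is known about the separate ingredients of this problem. Factorization mechanisms are nearly optimal for one service [9]. A product of squared privacy parameters is unavoidable when components are perturbed independently [2]. These results do not give the optimal error once each service has a budget above a constant. In that range, a hierarchy of constant fan-out with uniformly sampled levels also stops improving: sampling alone costs order $h^{Kq}$ per matching user.

**Challenge II (the cost of separate clients).** The factor $(K/\epsilon)^{2K}$ grows rapidly with $K$. We would like to know how little coordination suffices to remove it.

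### Contributions and Solution Overview

• *Matching bounds.* For independent clients, one round and $\epsilon\le Kdh$, Theorem 2 gives the minimax error within a factor $2^{O(Kq)}$. For COUNT it is $\tau^2\min\{n^2,nV_0\}$, where $\tau$ is the maximum number of joined tuples per user and $V_0$ is as follows. SUM costs one further explicit factor.

| Budget per service, $\eta=\epsilon/K$ | $V_0$, within $2^{O(Kq)}$ |
|---|---|
| $\eta\le1$ | $(dh^2/q)^{Kq}\,(K/\epsilon)^{2K}$ |
| $1\le\eta\le q\ln h$ | $(dh^2/q)^{Kq}\,e^{-\epsilon}$ |
| $\max\{1,q\ln h\}\le\eta\le dh$ | $\big(dh/(q+\eta-q\ln h)\big)^{Kq}$ |

The first row lowers the exponent of $h$ in (1) from $K(d+q)$ to $2Kq$. The upper bounds in the first two rows can also be assembled from known tools [7, 9, 17, 18]. Our main contributions are the third row and a lower bound that covers all three. For example, fix $K,d,q$ and let $\epsilon=K\sqrt h$. Then $V_0$ has order $h^{Kq/2}$, the square root of the sampling cost above.

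• *One secret bit per service.* Suppose that a user's clients hold one bit each, correlated with one another, independent of the data, and hidden from the providers. For $\epsilon\le1$, the factor $(K/\epsilon)^{2K}$ then drops to $\epsilon^{-2}$. For all $\epsilon\le Kdh$, such clients match the best randomizer that sees all of the user's data, within $2^{O(Kq)}$.

• *A level-$k$ inequality for hierarchies.* We bound how much a private report reveals about a parity of $k$ digits from different attributes, when all the preceding digits of those attributes are known (Lemmas 6 and 7).

**Organization.** Section 2 defines the model and states the theorem. Sections 3 and 4 give the mechanisms, and Section 5 proves the lower bounds. Sections 6 and 7 cover extensions and related work.

## 2. PRELIMINARIES

### 2.1 Data Model and Queries

A tuple lies in $\{0,\dots,m-1\}^d$. User $u\in[n]$ holds a multiset $T_i^u$ of at most $\tau_i$ tuples in service $i\in[K]$, where $\tau_i\ge1$ is public. Put $\tau=\prod_i\tau_i$. Our results also hold if a service with $\tau_i=1$ requires exactly one tuple per user.

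A query specifies, in each service, ranges $[a_j,b_j)$ for at most $q$ attributes. Let $\phi_i(x)$ indicate that tuple $x$ satisfies the ranges of service $i$. For $\mathsf{SUM}(A)$, the function $\phi_i$ of the service that owns $A$ is also multiplied by the normalized value $x_A/(m-1)$. The answer over the join on user id is

$$\mathbf P^{\mathsf Q}(T)=\sum_{u=1}^n\prod_{i=1}^K\sum_{x\in T_i^u}\phi_i(x).$$

Let $\mathcal Q_0$ be the set of COUNT queries, and $\mathcal Q_1$ the set of COUNT and SUM queries. The error of a mechanism with estimator $\bar{\mathbf P}$ is

$$\mathrm{Err}_s=\max_{\mathsf Q\in\mathcal Q_s}\max_T\ \mathbf E\big[(\bar{\mathbf P}^{\mathsf Q}-\mathbf P^{\mathsf Q}(T))^2\big],\qquad s\in\{0,1\}.$$

### 2.2 User-level Privacy

All mechanisms have one round and do not know the query at collection time. They may use public coins, different randomizers for different users, and arbitrary estimators, including biased ones. Given the public coins, different users randomize independently. We write outputs as discrete; for general outputs, replace probabilities by densities.

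**Definition 1** ($\epsilon$-uLDP [21])**.** Let $\mathcal R$ map all of a user's data to all of her reports. The mechanism is $\epsilon$-uLDP if, for every user and every value of the public coins,
$$\Pr[\mathcal R(T^u)=y]\le e^\epsilon\Pr[\mathcal R(\tilde T^u)=y]$$
for all inputs $T^u,\tilde T^u$ and all outputs $y$.

We consider three classes of mechanisms, each contained in the next.

- *Independent:* client $i$ sees $T_i^u$, the public coins and its own private coins. This is the setting of [21].
- *Masked:* client $i$ also holds one secret bit. A user's $K$ bits may be correlated, but are independent of the data.
- *Joint:* $\mathcal R$ is an arbitrary randomizer of $(T_1^u,\dots,T_K^u)$.

### 2.3 Main Result

Define $\kappa(\epsilon)=e^\epsilon(1-e^{-\epsilon})^2=4\sinh^2(\epsilon/2)$. For $\kappa_*>0$, put

$$\lambda=\ln\Big(1+\frac{\kappa_*^{1/(Kq)}}{h}\Big),\qquad V_s(\kappa_*)=\Big(\frac{dh}{q\lambda}\Big)^{Kq}\Big(1+\frac{d}{q(1+\lambda)}\Big)^s.$$

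**Theorem 2.** There is an absolute constant $C$ with the following property. Let $n,K\ge1$, $m\ge4$, $1\le q\le d$, $s\in\{0,1\}$ and $0<\epsilon\le Kdh$. In each of the three classes, the infimum of $\mathrm{Err}_s$ over one-round $\epsilon$-uLDP mechanisms lies between $C^{-Kq}$ and $C^{Kq}$ times

$$\tau^2\min\{n^2,\ nV_s(\kappa_*)\}.$$

Here $\kappa_*=\kappa(\epsilon/K)^K$ for independent mechanisms, and $\kappa_*=\kappa(\epsilon)$ for masked and for joint mechanisms.

The theorem follows from Lemmas 4, 5 and 10. Its hypotheses are assumed from now on.

## 3. ENCODING THE DATA OF ONE SERVICE

We first compress $T_i^u$ into a symbol that randomized response can transmit with budget $\eta$, where $0\le\eta\le dh$. A growing budget is spent first on longer hashes, then on a larger fan-out, and finally on more attributes.

### 3.1 Encoder

Let $\beta=e^{\eta/q}$ and $\zeta=\ln(1+\beta/h)$. Choose the parameters as follows.

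| | Attributes $r$ | Fan-out $B$ | Hash range $g$ |
|---|---|---|---|
| $\zeta\le8h$ | $q$ | $\lceil2e^{\zeta/2}\rceil$ | $\lceil\min\{\beta,h\}\rceil$ |
| $\zeta>8h$ | $\lfloor q\zeta/(8h)\rfloor$ | $4^{h+1}$ | $1$ |

Since $\zeta\le\ln2+\eta/q\le2dh/q$, we have $q\le r\le d$. Let $r'=\min\{d,\ q+\lfloor q\zeta/2\rfloor\}$. Let $L$ be the least integer with $B^L\ge4^{h+1}$. We write each integer $t\in[0,m]$ with $L$ digits in base $B$, most significant first. Its $\ell$-th digit is $t_\ell$, and the preceding digits form $t_{<\ell}$.

1. *Sample a tuple.* With probability $|T_i^u|/\tau_i$, draw $x$ uniformly from $T_i^u$ and set $\sigma=1$. Otherwise, set $x=0$ and let $\sigma$ be a fair sign. These coins are private.
2. *Encode attributes.* Publicly draw a uniform $r$-subset $J\subseteq[d]$. For each $j\in J$, publicly draw a uniform level $\ell_j\in[L]$ and a uniformly random function $\pi_j$ from prefixes to $\{\pm1,\dots,\pm g\}$. Set $z_j=(\pi_j(x_{j,<\ell_j}),\,x_{j,\ell_j})$.
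3. *Round values.* Publicly draw a uniform $r'$-subset $J'\subseteq[d]$. For each $j\in J'$, privately draw $o_j\in\{0,1\}$ with mean $x_j/(m-1)$.

The draws use independent coins. The output is $(\sigma,z)$, where $z$ lists the $z_j$ and the $o_j$. It ranges over a set $\mathcal Z$ of size $(2gB)^r2^{r'}$.

### 3.2 Decoder

For hash values $a,a'$, let $\langle a,a'\rangle=1_{\{a=a'\}}-1_{\{a=-a'\}}$. The decoder for the condition $x_j<t$ is

$$F_{j,t}(a,c)=L\,\langle a,\pi_j(t_{<\ell_j})\rangle\,1_{\{c<t_{\ell_j}\}}.$$

Pad the predicate with ranges $[0,m)$ until it constrains a set $S$ of exactly $q$ attributes. Define

$$F(z)=\frac{\binom dq}{\binom rq}\,1_{\{S\subseteq J\}}\prod_{j\in S}\big(F_{j,b_j}(z_j)-F_{j,a_j}(z_j)\big).$$

If the service owns the aggregated attribute $A$, multiply $F$ by $(d/r')1_{\{A\in J'\}}o_A$ and put $s_i=1$. Otherwise put $s_i=0$.

**Lemma 3.** We have $|\mathcal Z|\le48^qe^\eta$ and $\mathbf E[\sigma F(z)]=\tau_i^{-1}\sum_{x\in T_i^u}\phi_i(x)$. If $z'$ is an independent uniform element of $\mathcal Z$, then both $\mathbf E F(z)^2$ and $\mathbf E F(z')^2$ are at most

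$$W_i=\Big(\frac{3000\,dh}{q\zeta}\Big)^q\Big(1+\frac{3d}{q(1+\zeta)}\Big)^{s_i}.$$

**Proof:** Condition on $x$. For two distinct prefixes, the pairing of their hashes has mean $0$ and second moment $1/g$. For equal prefixes it is $1$. The number of levels $\ell$ with $x_{j,<\ell}=t_{<\ell}$ and $x_{j,\ell}<t_\ell$ is exactly $1_{\{x_j<t\}}$. Hence

$$\mathbf EF_{j,t}(z_j)=1_{\{x_j<t\}},\qquad\mathbf EF_{j,t}(z_j)^2\le L+L^2/g,\qquad\mathbf EF_{j,t}(z'_j)^2\le L^2/g.$$

Also, $\Pr[S\subseteq J]=\binom rq/\binom dq\ge(r/(ed))^q$. Independence gives $\mathbf E[F(z)\mid x]=\phi_i(x)$. The fair sign cancels the contribution of the dummy tuple, which proves the formula for the mean. Both second moments are at most

$$\big(4e\,(d/r)(L+L^2/g)\big)^q\,(d/r')^{s_i}.\tag{2}$$

We have $q+\lfloor q\zeta/2\rfloor\ge\max\{q,q\zeta/2\}\ge q(1+\zeta)/3$, so $d/r'\le1+3d/(q(1+\zeta))$. Moreover, $2^{r'}\le2^qe^{q\zeta/2}$.

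*Case $\zeta\le8h$.* Here $\ln B\ge(1+\zeta)/2$ and $\ln4^{h+1}\le3h$. Thus
$$L\le1+\frac{6h}{1+\zeta}\le\frac{15h}{1+\zeta}.$$
It follows that $L^2/g\le225h/\zeta$: use $g\ge h$ if $\beta\ge h$, and $g\ge\beta\ge h\zeta$ otherwise. So $L+L^2/g\le240h/\zeta$, and (2) is at most $W_i$. Since $e^\zeta\min\{\beta,h\}\le2\beta$, we have $2gB\le24\beta e^{-\zeta/2}$. This gives $|\mathcal Z|\le48^qe^\eta$.

*Case $\zeta>8h$.* Now $L=g=1$ and $r\ge q\zeta/(16h)$, so (2) is again at most $W_i$. Since $2B\le e^{4h}$, we get $|\mathcal Z|\le2^qe^{q\zeta}\le4^qe^\eta$. □

## 4. JOINT AGGREGATION

Both mechanisms below give an unbiased estimate of each user's contribution. We add these independent estimates and clip the sum to $[0,n\tau]$. If each estimate has second moment at most $\tau^2V$, the error is at most $\tau^2\min\{n^2,nV\}$.

### 4.1 Independent Clients

Each client runs the encoder with $\eta=\epsilon/K$. It reports $(\sigma,z)$ with probability

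$$\rho=\frac{e^\eta-1}{e^\eta-1+2|\mathcal Z|},$$

and otherwise reports a uniform element of $\{\pm1\}\times\mathcal Z$. Let $(\tilde\sigma_i,\tilde z_i)$ be the report to service $i$, and $F_i$ its decoder. The user's contribution is estimated by $\tau\prod_i\big(\tilde\sigma_iF_i(\tilde z_i)/\rho\big)$.

**Lemma 4.** This mechanism is $\epsilon$-uLDP and attains the upper bound of Theorem 2 for independent mechanisms.

**Proof:** Each report has likelihood ratio at most $1+2|\mathcal Z|\rho/(1-\rho)=e^\eta$. The $K$ reports together are therefore $\epsilon$-uLDP.

A uniform report contributes mean zero because of its sign. By Lemma 3 and the independence of the clients, the estimate is unbiased, with second moment at most $\tau^2\prod_i(W_i/\rho^2)$.

Put $\alpha=(1-e^{-\eta})^{2/q}$. The bound on $|\mathcal Z|$ gives $\rho^{-2}\le9\cdot48^{2q}\alpha^{-q}$. For this class, $\lambda=\ln(1+\alpha\beta/h)\le\zeta$.

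We also have $\lambda\le3\alpha\zeta$. For $\eta\ge1$, this holds because $\alpha>1/3$. For $\eta<1$, we have $\beta/h\le e$, so $\lambda\le\alpha\beta/h\le3\alpha\zeta$. Substituting both bounds on $\lambda$ gives $\prod_i(W_i/\rho^2)\le2^{O(Kq)}V_s(\kappa(\eta)^K)$. □

### 4.2 One Secret Bit per Client

The estimator uses the $K$ signs only through their product. We can therefore hide the individual signs completely and perturb the product once.

If $\epsilon\ge K$, use the mechanism of Section 4.1. Otherwise, let $\rho_0=\tanh(\epsilon/2)$, and give the clients secret signs $\xi_1,\dots,\xi_K$ with

$$\Pr[\xi]=2^{-K}\Big(1+\rho_0\prod_i\xi_i\Big).$$

Client $i$ computes $(\sigma_i,z_i)$ using the encoder with $\eta=0$, and publicly draws a uniform $z_i'\in\mathcal Z$. It sets $c_i=\sigma_i$ if $z_i=z_i'$, and otherwise lets $c_i$ be a private fair sign. It reports $y_i=c_i\xi_i$. The estimate is $(\tau/\rho_0)\prod_i\big(|\mathcal Z|\,y_iF_i(z_i')\big)$.

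**Lemma 5.** This mechanism is $\epsilon$-uLDP and attains the upper bound of Theorem 2 for masked, and hence for joint, mechanisms.

**Proof:** If $\epsilon\ge K$, then $\kappa(\epsilon)\le e^\epsilon\le3^K\kappa(\epsilon/K)^K$. So $\lambda$ for the masked class is at most three times $\lambda$ for the independent class, and Lemma 4 suffices.

Let $\epsilon<K$. Whatever the $c_i$ are, every output has probability $2^{-K}(1\pm\rho_0)$. Since $(1+\rho_0)/(1-\rho_0)=e^\epsilon$, the mechanism is $\epsilon$-uLDP.

We have $\mathbf E\prod_i\xi_i=\rho_0$ and $\mathbf E[|\mathcal Z|c_iF_i(z_i')]=\mathbf E[\sigma_iF_i(z_i)]$, so the estimate is unbiased. Here $\zeta=\ln(1+1/h)\ge1/(2h)$ and $\rho_0^{-2}\le4e^K/\kappa(\epsilon)$. By Lemma 3, the second moment is at most

$$2^{O(Kq)}\,\tau^2\,(dh^2/q)^{Kq}(d/q)^s/\kappa(\epsilon).$$

This is at most $2^{O(Kq)}\tau^2V_s(\kappa(\epsilon))$, because $\lambda\le\kappa(\epsilon)^{1/(Kq)}/h\le e$. □

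## 5. LOWER BOUNDS

We restrict every attribute to $\{0,\dots,4^h-1\}$, and give each user $\tau_i$ copies of one tuple in service $i$. The copies multiply every answer by $\tau$, so it suffices to treat $\tau=1$.

### 5.1 A Level-$k$ Inequality for Hierarchies

Let $\Omega=\{0,\dots,4^h-1\}^D$, and write each coordinate with $h$ digits in base 4. Expectations over $\Omega$ are uniform. Let $\chi$ take the values $(1,1,-1,-1)$ on the digits $(0,1,2,3)$.

A *level vector* is an element $\ell\in\{0,\dots,h\}^D$, and $|\ell|$ is its number of nonzero entries. For $t\in\Omega$, consider the box of all $x$ with $x_{j,<\ell_j}=t_{j,<\ell_j}$ whenever $\ell_j\ge1$. Define

- $M_\ell f(t)$ as the average of $f(x)$ over this box;
- $\Delta_\ell f(t)$ as the average of $f(x)\prod_{j:\ell_j\ge1}\chi(x_{j,\ell_j})$ over this box.

Both operators are tensor products of one-coordinate operators, and $\Delta_\ell1=0$ for $\ell\ne0$.

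We need to control sums of the ratios $(\Delta_\ell f)^2/M_\ell f$. Using separate functions in the numerator and denominator makes induction on $D$ possible.

**Lemma 6.** Let $0<\theta\le1$ and $\Psi(p,v)=v^2p^{\theta-1}$. For all $p:\Omega\to(0,\infty)$ and $v:\Omega\to\mathbb R$,

$$\sum_\ell(\theta/2)^{|\ell|}\,\mathbf E\,\Psi(M_\ell p,\Delta_\ell v)\le\mathbf E\,\Psi(p,v).$$

**Proof:** First take real numbers $p,v,a,b$ with $p>|a|$. For $|\xi|\le1$, put $\psi(\xi)=\Psi(p+\xi a,v+\xi b)$. With $\alpha=1-\theta$ and $y=a(v+\xi b)/(p+\xi a)$,

$$\psi''(\xi)=(p+\xi a)^{-\alpha}\big(2b^2-4\alpha by+\alpha(1+\alpha)y^2\big)\ge\theta b^2(p+\xi a)^{-\alpha}.$$

Indeed, the form $(1+\alpha)b^2-4\alpha by+\alpha(1+\alpha)y^2$ is nonnegative because $4\alpha\le(1+\alpha)^2$. In particular, $\Psi$ is convex.

Convexity of $p^{-\alpha}$ gives $\psi''(\xi)+\psi''(-\xi)\ge2\theta\Psi(p,b)$. Integrating against $(1-\xi)/2$ over $[0,1]$ yields

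$$\tfrac12\Psi(p+a,v+b)+\tfrac12\Psi(p-a,v-b)\ge\Psi(p,v)+\tfrac\theta2\Psi(p,b).\tag{3}$$

Now let $D=1$. Let $e_\ell$ be the expectation of $\Psi$ applied to the conditional means of $p$ and $v$ given the first $\ell$ digits. Within each prefix of length $\ell-1$, merge the next digits $\{0,1\}$ and $\{2,3\}$ by convexity, and then apply (3). This gives

$$e_\ell\ge e_{\ell-1}+\tfrac\theta2\,\mathbf E\,\Psi(M_\ell p,\Delta_\ell v).$$

Summing over $\ell\in[h]$ proves the case $D=1$, since $e_0=\Psi(M_0p,\Delta_0v)$ and $e_h=\mathbf E\Psi(p,v)$.

For $D>1$, apply this case in the last coordinate with the others fixed, and average. Each choice of $(\ell_D,t_D)$ leaves a pair of functions of $D-1$ coordinates, the first of which is positive. Apply the induction hypothesis to each pair. □

Define $G_k(y)=\big(\ln(1+y^{1/k})\big)^k$. It is increasing, and

$$(\ln2)^k\,y\le G_k(y)\le y\qquad\text{for }0\le y\le1.\tag{4}$$

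**Lemma 7.** Let $f:\Omega\to(0,\infty)$ satisfy $\mathbf Ef=1$ and $\max f\le e^\epsilon\min f$. For all $k\ge1$ and $H\ge1$,

$$\sum_{|\ell|=k}\mathbf E\,\frac{(\Delta_\ell f)^2}{H+M_\ell f}\le11^k\,G_k\big(\kappa(\epsilon)/H\big).$$

**Proof:** Apply Lemma 6 with $p=H+f$ and with $v$ equal to $f$ or $f-1$. Since $M_\ell p\ge H$, the left side is at most

$$(2/\theta)^k\,\mathbf E\Big[\frac{v^2}{H+f}\,(1+f/H)^\theta\Big].\tag{5}$$

Put $y=\kappa(\epsilon)/H$.

If $y\le1$, take $\theta=1$ and $v=f-1$. With $a=\min f$,
$$\operatorname{Var}f\le(ae^\epsilon-1)(1-a)\le\kappa(\epsilon)/4.$$
So (5) is at most $2^ky$, and (4) finishes this case.

If $y>1$, put $b=\ln(1+y^{1/k})\ge\ln2$, and take $\theta=1/(2b)$ and $v=f$. Since $f\le e^\epsilon\le\kappa(\epsilon)+2$,
$$1+f/H\le3+y\le(1+y)^2\le e^{2kb}.$$
Also $\mathbf E[f^2/(H+f)]\le1$. So (5) is at most $(4eb)^k\le11^kG_k(y)$. □

### 5.2 Hard Distributions

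Consider a *block* of services whose data pass through one randomizer. The block is a single service in the independent class, and all $K$ services in the joint class. Let $\Omega$ be its input domain.

Fix $s\in\{0,1\}$, where $s=1$ is used only if $q<d$. A random *instance* is drawn as follows.

1. Choose a uniform $q$-set of attributes in each service of the block. Call their union $S$.
2. If $s=1$ and the block contains service 1, choose a uniform attribute $A\notin S$ of that service.
3. Choose $t\in\Omega$ uniformly.

Let $k$ be the number of chosen attributes. The set of chosen attributes is uniform over $N$ possibilities. Here $N$ is a product with one factor $\binom dq$ per service, except that the owner of $A$ contributes $\binom d{q+1}$. The instance's query is $\phi(x)=\prod_{j\in S}1_{\{x_j<t_j\}}$, multiplied by $x_A/(m-1)$ if $A$ is present.

Let $\mathcal L$ consist of the level vectors with $\ell_j\in[h]$ for $j\in S$, with $\ell_A=1$ if $A$ is present, and with zeros elsewhere. Put $H=|\mathcal L|=h^{|S|}$. Let $w$ take the values $(-1,1,1,-1)$ on the digits $(0,1,2,3)$, and put $w_\ell=\prod_{j\in S}w(t_{j,\ell_j})$. Define two measures on $\Omega$ by their integrals:

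$$\mu(f)=\frac1{2H}\sum_{\ell\in\mathcal L}w_\ell\,\Delta_\ell f(t),\qquad\nu(f)=\frac12\mathbf Ef+\frac1{2H}\sum_{\ell\in\mathcal L}M_\ell f(t).$$

Then $\nu$ is a probability measure, $|\mu|\le\nu$ and $\mu(1)=0$. Hence $\nu+\delta\mu$ is a probability measure for $0\le\delta\le1$.

For a randomizer with $f_y(x)=\Pr[\mathcal R(x)=y]$, define
$$\mathcal I=\sum_y\frac{\mu(f_y)^2}{\nu(f_y)}.$$
The $\chi^2$-divergence of its output under $\nu+\delta\mu$ from its output under $\nu$ is $\delta^2\mathcal I$. The next lemma shows that $\mu$ moves the answer while changing the reports little.

**Lemma 8.** Let the randomizer be $\epsilon$-LDP on $\Omega$. Over the random instance,

$$\mathbf E|\mu(\phi)|\ge16^{-k}\qquad\text{and}\qquad\mathbf E\,\mathcal I\le\frac{11^k\,G_k(\kappa(\epsilon)/H)}{HN}.$$

**Proof:** *The answer.* Take one coordinate and one level $\ell$. Let $x$ and $t$ share their first $\ell-1$ digits, with the remaining digits independent and uniform. Then

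$$\mathbf E\big[\chi(x_\ell)w(t_\ell)1_{\{x<t\}}\big]=\frac1{16}\sum_{a<b}\chi(a)w(b)=\frac18.$$

Ties in digit $\ell$ contribute nothing, because $\sum_a\chi(a)w(a)=0$. The coordinate $A$ contributes the factor
$$\mathbf E[\chi(x_{A,1})x_A]/(m-1)=-4^{h-1}/(m-1),$$
whose magnitude is at least $1/16$. The coordinates are independent, so $|\mathbf E_t\,\mu(\phi)|\ge\frac12\,8^{-|S|}16^{-(k-|S|)}\ge16^{-k}$.

*The reports.* Fix an output $y$ that can occur, and let $f=f_y/\mathbf Ef_y$. This function satisfies the hypotheses of Lemma 7. Write $p_\ell=M_\ell f(t)$ and $c_\ell=\Delta_\ell f(t)/(H+p_\ell)$. With all sums over $\mathcal L$,

$$2H\mu(f)=H\sum w_\ell c_\ell+\sum p_\ell w_\ell c_\ell,\qquad2H\nu(f)=H+\sum p_\ell.$$

Cauchy–Schwarz with weights $H$ and $p_\ell$ gives

$$\frac{\mu(f)^2}{\nu(f)}\le\frac1{2H}\Big[H\Big(\sum w_\ell c_\ell\Big)^2+\sum p_\ell c_\ell^2\Big].$$

The terms $w_\ell c_\ell$ are orthogonal as functions of $t$. To see this, let $\ell\ne\ell'$, and assume by symmetry that $\ell_j>\ell_j'$ for some $j\in S$. The product $w_\ell c_\ell w_{\ell'}c_{\ell'}$ depends on the digit $t_{j,\ell_j}$ only through the factor $w(t_{j,\ell_j})$, which has mean zero. Therefore

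$$\mathbf E_t\frac{\mu(f)^2}{\nu(f)}\le\frac1{2H}\sum_{\ell\in\mathcal L}\mathbf E_t\big[(H+p_\ell)c_\ell^2\big]=\frac1{2H}\sum_{\ell\in\mathcal L}\mathbf E\frac{(\Delta_\ell f)^2}{H+M_\ell f}.$$

A given $\ell$ with $|\ell|=k$ belongs to $\mathcal L$ with probability at most $1/N$. Average over the chosen attributes and apply Lemma 7. Finally, multiply by $\mathbf Ef_y$ and sum over $y$, using $\sum_y\mathbf Ef_y=1$. □

### 5.3 From Distributions to Fixed Tables

Our error is measured against the answer on a fixed table, whereas the hard distributions produce random tables. The following bound lets us absorb their sampling variance.

**Lemma 9.** If $\tau=1$ and $\epsilon\le Kdh$, every joint $\epsilon$-uLDP mechanism has $\mathrm{Err}_0\ge n/64$.

**Proof:** Let $X$ be a uniform input, viewed as $Kd$ attributes of $2h$ bits each. Let $Y_u$ consist of the public coins and user $u$'s reports on $X$. Privacy bounds their mutual information by $\epsilon/\ln2$ bits. The entropy of $X$ given $Y_u$ is thus at least $2Kdh-\epsilon/\ln2\ge(2Kdh)/4$ bits.

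Apply the chain rule, and drop the conditioning on other attributes. By averaging, there are an attribute and a binary prefix with the following property. Conditioned on the attribute starting with that prefix, its next bit has entropy at least $1/4$ given $Y_u$, on average over $u$.

Draw the users independently from the uniform distribution conditioned on this prefix. Count the users whose attribute starts with the prefix followed by $0$. This is a range query.

Given the coins and all reports, the users remain independent. If $p_u$ is the posterior probability that user $u$ is counted, every estimator has mean squared error at least $\sum_u\mathbf E[p_u(1-p_u)]$. Binary entropy is at most $2\sqrt{p(1-p)}$ bits. By Jensen's inequality, the sum is at least $n(1/8)^2$. □

**Lemma 10.** Every one-round $\epsilon$-uLDP mechanism satisfies the lower bound of Theorem 2 for its class.

**Proof:** Masked mechanisms are joint, so we treat the joint and independent classes. Take $\tau=1$, and assume for now that $s=0$ or $q<d$. Put

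$$k=Kq+s,\qquad H=h^{Kq},\qquad N=\binom dq^{K-1}\binom d{q+s},$$
$$\gamma=16^{-k},\qquad I=\frac{11^kG_k(\kappa_*/H)}{HN}.$$

*Step 1: combining the services.* We claim that, for each user and each value of the public coins,

$$\mathbf E|\mu(\phi)|\ge\gamma,\qquad\mathbf E\,\mathcal I\le I.\tag{6}$$

For the joint class, this is Lemma 8.

For the independent class, draw one instance per service, independently. Let $\mu$, $\nu$ and $\phi$ be the tensor products of the resulting objects. We still have $|\mu|\le\nu$ and $\mu(1)=0$. Both $\mu(\phi)$ and $\mathcal I$ factor over the services, which gives the first part of (6).

Let $\epsilon_i$ be the smallest privacy parameter of client $i$. The inputs and outputs of different clients can be chosen separately, so their worst likelihood ratios multiply. Hence $\sum_i\epsilon_i\le\epsilon$.

If some $\epsilon_i=0$, then $\mathcal I=0$. Otherwise, let $k_i$ be the number of chosen attributes in service $i$. The functions $\ln\ln(1+e^x)$ and $\ln\kappa(x)$ are increasing and concave. For the first, concavity reduces to $\ln(1+e^x)\le e^x$. Apply Jensen's inequality to the first with weights $k_i/k$, and to the second with equal weights:

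$$\prod_iG_{k_i}\Big(\frac{\kappa(\epsilon_i)}{h^q}\Big)\le G_k\Big(\frac{\prod_i\kappa(\epsilon_i)}H\Big)\le G_k\Big(\frac{\kappa(\epsilon/K)^K}H\Big).$$

Together with Lemma 8, this proves (6).

*Step 2: two hypotheses.* Let $\bar{\mathcal I}$ be the average of $\mathcal I$ over users and public coins. Since $|\mu(\phi)|\le1$, the event $|\mu(\phi)|\ge\gamma/2$ has probability at least $\gamma/2$. So some instance in this event has $\bar{\mathcal I}\le2I/\gamma$. Fix it, and let $\delta^2=\min\{1,\gamma/(4nI)\}$.

Draw the users independently, either all from $\nu$ or all from $\nu+\delta\mu$. Kullback–Leibler divergence is at most $\chi^2$-divergence, and it adds over users given the coins. The two transcripts therefore have divergence at most $n\delta^2\bar{\mathcal I}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two expected answers differ by at least $n\delta\gamma/2$. The test that selects the expected answer nearer to the estimate errs with probability at least $1/4$ under one of the hypotheses. Under that hypothesis, the estimate has mean squared distance at least $n^2\delta^2\gamma^2/64$ from the expected answer.

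The true answer has variance at most $n/4$. Using Lemma 9,

$$34\,\mathrm{Err}_s\ge2\,\mathrm{Err}_s+\frac n2\ge\frac{\gamma^3}{256}\min\{n^2,\ n/I\}.\tag{7}$$

*Step 3: evaluating $I$.* For $s=0$, we have $G_{Kq}(\kappa_*/H)=\lambda^{Kq}$ and $N\ge(d/q)^{Kq}$. So $1/I\ge11^{-Kq}V_0(\kappa_*)$, and (7) proves the bound for COUNT.

For $s=1$ and $q<d$, we have
$$G_{Kq+1}(\kappa_*/H)\le2^{Kq}\lambda^{Kq}(1+\lambda).$$
This follows from (4) if $\kappa_*\le H$. Otherwise, the left side is at most $\lambda^{Kq+1}$. Also $N\ge2^{-q-1}(d/q)^{Kq+1}$. Hence

$$1/I\ge2^{-O(Kq)}\,V_0(\kappa_*)\,\frac d{q(1+\lambda)}.$$

Combining (7) with $\mathrm{Err}_1\ge\mathrm{Err}_0$ gives the bound with $V_1$. Finally, if $q=d$, then $V_1\le2V_0$, and the bound for COUNT suffices. □

## 6. EXTENSIONS AND DISCUSSION

### 6.1 Other Query Shapes

The independent mechanism need not know $q$ in advance. Each client can publicly draw $q'\in[d]$, giving each value probability at least $2^{-q'}$, and encode for $q'$. Its factor in the estimate is then multiplied by $1_{\{q'=q\}}/\Pr[q'=q]$. This preserves the mean and increases the second moment by a factor of at most $2^q$. One collection thus attains the upper bound of Theorem 2 for every $q$.

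The same reports also support a join of only some services: keep just their factors and their caps $\tau_i$ in the estimator.

### 6.2 Limitations

The gap $2^{O(Kq)}$ is a constant for fixed $K$ and $q$, uniformly in the other parameters. We have not optimized it, and we make no empirical claims.

The theorem does not cover $\epsilon>Kdh$, where a service's budget is comparable to the length of a whole tuple or larger. It also leaves out interaction, approximate privacy and AVG queries. Point conditions on categorical attributes are ranges, so the upper bounds apply to them, but the lower bounds use ordinal ranges.

The masked mechanism needs a setup step on the user's side. Its bits must be used once and kept from all providers.

## 7. RELATED WORK

**Joint analysis.** The closest work is Xu et al. [21], from which we take the problem, the privacy definition, and the idea of rounding a sampled attribute to support SUM. Amorino and Gloter [2] study separately privatized components. For small budgets, they show that minimax rates for joint moments and densities are governed by $n\prod_i\epsilon_i^2$. The dependence on $\epsilon$ in the first row of our table is this phenomenon.

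**Range and linear queries.** Hierarchical LDP mechanisms were developed in [7, 18]. Edmonds, Nikolov and Ullman [9] characterize one-round linear query release up to polylogarithmic factors, for one randomizer per user and small $\epsilon$. Their results include an $\Omega(\log^2m)$ sample bound for thresholds. Our use of a query-indexed family of hard pairs follows their approach. Liu, Chang and Hu [12] obtain the sharp integrated squared error for smooth univariate distribution functions when $\epsilon\le1$. Aamand et al. [1] show that interaction helps in finding a quantile. Theorem 2 treats many attributes and services together, and extends to budgets that grow with the domain.

**Mechanism components.** Our encoder combines padding-and-sampling [16, 19], level sampling [7, 18], local hashing [17], signed hashing [5], stochastic rounding [8] and randomized response [20]. Masking bits so that only their parity is revealed is classical [6, 10].

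**Analytic tools.** Lemma 7 is an analogue, with known prefixes, of the level-$k$ inequality for Boolean functions [14]. Revealing a prefix to make comparisons hard comes from communication complexity [13]. Lemma 6 uses the Bellman function method for weighted square functions; see, *e.g.*, [3]. The convexity of $v^2p^{\theta-1}$ is familiar from the tensorization of $\Phi$-entropies [4, 11]. The signs $w$ are modeled on Petermichl's dyadic shift [15].

## 8. CONCLUSION

For one-round user-level LDP and $\epsilon\le Kd\lfloor\log_4m\rfloor$, we determined the error of joint COUNT and SUM range queries within a factor $2^{O(Kq)}$. The bound is attained by adapting the hash length, the fan-out and the number of reported attributes to the budget. Within the same factor, one correlated secret bit per service removes the cost of perturbing the services separately.

## 9. REFERENCES

[1] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, and R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.

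[2] C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.

[3] R. Bañuelos and A. Osękowski. Sharp weighted $L^2$ inequalities for square functions. arXiv:1603.07618, 2016.

[4] D. Chafaï. Entropies, convexity, and functional inequalities. *J. Math. Kyoto Univ.*, 44(2), 2004.

[5] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[6] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *J. Cryptology*, 1(1), 1988.

[7] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 12(10), 2019.

[8] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.

[9] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

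[10] U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *STOC*, 1994.

[11] R. Latała and K. Oleszkiewicz. Between Sobolev and Poincaré. In *Geometric Aspects of Functional Analysis*, 2000.

[12] Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[13] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 57(1), 1998.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] S. Petermichl. Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. *C. R. Acad. Sci. Paris*, 330, 2000.

[16] Z. Qin, Y. Yang, T. Yu, I. Khalil, X. Xiao, and K. Ren. Heavy hitter estimation over set-valued data with local differential privacy. In *CCS*, 2016.

[17] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security*, 2017.

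[18] T. Wang, B. Ding, J. Zhou, C. Hong, Z. Huang, N. Li, and S. Jha. Answering multi-dimensional analytical queries under local differential privacy. In *SIGMOD*, 2019.

[19] T. Wang, N. Li, and S. Jha. Locally differentially private frequent itemset mining. In *IEEE S&P*, 2018.

[20] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 60(309), 1965.

[21] M. Xu, B. Ding, T. Wang, and J. Zhou. Collecting and analyzing data jointly from multiple services under local differential privacy. *PVLDB*, 13, 2020.
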